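# Switching rates between metastable states in all-to-all networks of nonlinear stochastic integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite networks of spiking neurons jump at random between states of low and high activity. Mean-field theory locates these states but does not say how long they last. We determine their lifetimes for $N$ all-to-all coupled excitatory stochastic leaky integrate-and-fire neurons with a hard reset, a log-concave intensity function, and a weak constant drive at or above the reset potential. Each mean lifetime is $e^{NB}$, where the barrier $B$ equals an explicit integral of the intensity up to an error logarithmic in the parameters. The lifetimes become exponentially distributed as $N\to\infty$. These results require the barrier to exceed an absolute constant times the logarithm of a steepness parameter, and escape from the low state also requires a positive intensity at rest. For steep power-law and exponential intensities, we locate the line on which the two active states exchange dominance. For a fixed exponent $\alpha$, subthreshold drive and large coupling $J$, the active state has barrier asymptotic to $J^\alpha/[\alpha(\alpha+1)]$. In that regime, inhibition of any fixed relative strength below one lowers the barrier to $O(\ln J)$, although in mean-field theory it only rescales $J$.

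## I. Introduction

Cortical populations alternate between periods of vigorous and sparse firing, and the durations of these periods are among their most accessible statistics. A model of such activity should predict both which states exist and how quickly the network leaves them.

For stochastic leaky integrate-and-fire (sLIF) networks, the first question has been studied in detail. The large-network limit is established [1–3], and there are results on the stability of its stationary states [4] and on its oscillations [5]. Ocker developed a field theory for the model [6]. Paliwal, Ocker and Brinkman [7] used it to show that superlinear power-law and exponential intensities give two coexisting active states, and they observed spontaneous switches in simulations. They left open what drives the switches and how their rates depend on the network parameters.

The second question is harder because the reset spreads the voltages out. The collective variable is an entire voltage distribution, and its dynamics are irreversible. Escape rates have been calculated for models with a few collective variables [8, 9] and estimated phenomenologically for networks with reset [10, 11].

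The closest rigorous work is that of Löcherbach and Monmarché [12]. For bounded intensities and no external drive, they proved an exponential lower bound on the extinction time. For a saturating linear intensity and strong coupling, they also proved that certain exit times are asymptotically exponential. That setting has one active state, and their bound is not matched by an upper bound. Monmarché [13] obtained results of the same type for mean-field gradient diffusions.

Here we obtain matching upper and lower bounds for the spiking network itself, in both directions of switching. We treat all-to-all coupling, nonnegative drive, and parameters for which the barriers are large compared with a logarithmic error.

The main observation is deterministic. If every neuron fires once in quick succession, the voltages are left equally spaced, like the rungs of a ladder. No later pattern of spikes can push the ordered voltages below the freely decaying ladder. A volley followed by silence is therefore the cheapest way to end high activity, up to the logarithmic error, and its probability can be computed.

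Several ingredients have precedents. Gutkin et al. [14] showed that synchronizing input can switch off persistent activity in deterministic networks. Bounding the total intensity by a scalar process is an idea from [12], although our process is different and gives the correct leading barrier. Consecutive resets have been used to erase the initial state at fixed $N$ [15]. We combine that device with standard splitting [16] and rare-event [17] arguments.

Section II A defines the model and the two states. Section II B gives the lifetimes and evaluates them for both intensity functions. Section II C treats inhibition, and Section II D describes the fluctuation that ends the high state. The proofs are in the appendices.

## II. Results

### A. Network model and metastable states

We use the dimensionless model of [7], with connection probability one and no self-connections:

$$
dV_i=(\mathcal E-V_i)\,dt+\frac JN\sum_{j\ne i}dn_j-V_i(t^-)\,dn_i,\qquad i=1,\dots,N. \tag{1}
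$$

The spike count $n_i$ has intensity $\phi(V_i)$. The drive $\mathcal E$ and the initial voltages are nonnegative, so all voltages stay nonnegative. We identify configurations that differ by a relabeling and write $V_{(0)}\le\dots\le V_{(N-1)}$ for the ordered voltages. The instantaneous population rate is

$$
\Lambda=\frac1N\sum_i\phi(V_i).
$$

We describe the intensity through a voltage $v_*$ at which it equals the leak rate, and a voltage scale $w$ over which it grows at most $e$-fold.

**Assumption (A).** The function $\phi\ge0$ is continuous and nondecreasing, $\phi(v_*)=1$, and $\ln\phi$ is concave on $[v_*,\infty)$. The number $w>0$ satisfies

$$
0\le\mathcal E\le v_*-w,\qquad J\ge v_*+10w,\qquad \phi(v+w)\le e\,\phi(v)\ \text{ for } v\ge v_*. \tag{2}
$$

**Assumption (A+).** Assumption (A) holds, and the last inequality in (2) holds for all $v\ge\mathcal E-w$.

Under (A) the low state may be quiescent. Under (A+) it is active. We call $\kappa=J/w\ge11$ the steepness.

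For $0\le c\le1$, define the ladder

$$
\ell_k=\frac{kJ}N,\qquad \ell_k(c)=\ell_k-(1-c)\lfloor\ell_k-\mathcal E\rfloor_+ , \tag{3}
$$

where $\lfloor x\rfloor_+=\max(x,0)$. Let $H(c)$ be the set of configurations with $V_{(k)}\ge\ell_k(c)$ for $k=0,\dots,N-1$. We mark the two states by the sets

$$
L=\{\max_iV_i\le\mathcal E+w\},\qquad H=H(1-1/\kappa),
$$

and denote their hitting times by $\tau_L$ and $\tau_H$. In $L$, no neuron is appreciably above rest. The network is in $H$ whenever it has just emitted $N$ spikes within a time $1/\kappa$ (Lemma 1). We do not assume that high activity is stationary or asynchronous.

Throughout, $C$ denotes absolute constants that may change from line to line, and $C_0$ is one sufficiently large absolute constant. How large $N$ must be can depend on all the parameters.

### B. Homogeneous networks

The two barriers are

$$
B_\downarrow=\frac1J\int_{v_*}^J\frac{(J-v)\,\phi(v)}{v-\mathcal E}\,dv,\qquad
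B_\uparrow=\frac1J\int_{\mathcal E}^{v_*}\ln\frac1{\phi(v)}\,dv. \tag{4}
$$

Set $\mathcal L=\ln(\kappa+B_\downarrow)$. Define the lifetimes $T_\downarrow=\sup_x\mathbb E_x\tau_L$ and $T_\uparrow=\sup_x\mathbb E_x\tau_H$, where $x$ ranges over all initial configurations.

**Theorem 1 (lifetimes).** *Assume (A), and let $N$ be large.*

*(a) From every configuration $x$, $\ \mathbb E_x\min(\tau_L,\tau_H)\le\kappa^{CN}$.*

*(b) If $B_\downarrow\ge C_0\ln\kappa$, then*

$$
\left|N^{-1}\ln T_\downarrow-B_\downarrow\right|\le C\mathcal L .
$$

*As $N\to\infty$, uniformly over initial states in $H$, the ratio $\tau_L/T_\downarrow$ converges in law to a unit exponential variable, and its mean tends to one.*

*(c) If (A+) holds and $B_\uparrow\ge C_0\ln\kappa$, then*

$$
\left|N^{-1}\ln T_\uparrow-B_\uparrow\right|\le C\ln\kappa ,
$$

*and the same limits hold for $\tau_H/T_\uparrow$, uniformly over initial states in $L$.*

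Part (a) excludes a third state, stationary or oscillatory, that avoids $L\cup H$ and has more than a logarithmic barrier. When (b) and (c) both apply, the strong Markov property shows that successive passage times between $L$ and $H$ are asymptotically independent exponentials. In this sense the network behaves as a two-state Markov chain with rates $1/T_\uparrow$ and $1/T_\downarrow$.

**Corollary 1 (dominant state).** *Assume (A+). If $B_\downarrow-B_\uparrow\ge C_0\mathcal L$, the high state dominates:*

$$
\lim_{N\to\infty}\liminf_{t\to\infty}\inf_x\mathbb P_x\big(\Lambda(t)\ge7\big)=1 .
$$

*If $B_\uparrow-B_\downarrow\ge C_0\mathcal L$, the low state dominates: the same limit holds for the event $\Lambda(t)\le1/\kappa$.*

In the applications below, $N\to\infty$ is always taken first.

#### 1. Threshold power-law intensity

**Corollary 2.** *Let $\phi(V)=\lfloor V-1\rfloor_+^\alpha$.*

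*(a) Fix $\alpha>0$ and $0\le\mathcal E<1$, so that $L$ is quiescent. For large $J$, Theorem 1(b) applies with error $O(\ln J)$, and*

$$
B_\downarrow\sim\frac{J^\alpha}{\alpha(\alpha+1)}\qquad(J\to\infty). \tag{5}
$$

*(b) Fix $1<\mathcal E<2<J$, and put $u(\mathcal E)=2-\mathcal E+(\mathcal E-1)\ln(\mathcal E-1)$. For large $\alpha$, Theorem 1(b) and (c) both apply, and*

$$
B_\uparrow=\frac{\alpha\,u(\mathcal E)}J,\qquad B_\downarrow\sim\frac{(J-1)^{\alpha+2}}{\alpha^2J(J-\mathcal E)}\qquad(\alpha\to\infty). \tag{6}
$$

*(c) Fix $1<\mathcal E<2$ and $s\ne0$, and let*

$$
J=2+\frac{3\ln\alpha+\ln[(2-\mathcal E)u(\mathcal E)]+s}{\alpha}. \tag{7}
$$

*For large $\alpha$, Theorem 1(b) and (c) both apply. The high state dominates if $s>0$, and the low state dominates if $s<0$.*

The cusp of the mean-field phase diagram in [7] approaches $(J,\mathcal E)=(2,2)$ as $\alpha\to\infty$. Equation (7) adds to that diagram the line across which long-run occupancy passes from one active state to the other.

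#### 2. Exponential intensity

**Corollary 3.** *Let $\phi(V)=e^{V-\theta}$, with $0\le\mathcal E\le\theta-1$ and $J\ge\theta+10$. Then (A+) holds with $\kappa=J$, and*

$$
B_\uparrow=\frac{(\theta-\mathcal E)^2}{2J},\qquad B_\downarrow\sim\frac{e^{J-\theta}}{J(J-\mathcal E)}\qquad(J-\theta\to\infty). \tag{8}
$$

*Fix $\varepsilon\in(0,1)$ and $s\ne0$, and suppose that $0\le\mathcal E\le(1-\varepsilon)\theta$ and*

$$
J=\theta+3\ln(\theta-\mathcal E)-\ln2+s. \tag{9}
$$

*For large $\theta$, Theorem 1(b) and (c) both apply. The high state dominates if $s>0$, and the low state dominates if $s<0$.*

In the same limit, the mean-field bistability boundary of [7] lies at $J=\theta+\ln(\theta-\mathcal E)+1+o(1)$. The exchange of dominance thus occurs at a distance of about $2\ln\theta$ inside the bistable region.

### C. Excitatory-inhibitory networks

Now take $N$ excitatory and $N$ inhibitory neurons, all with the same drive, intensity and reset. An excitatory spike adds $J/N$ to every other voltage, and an inhibitory spike subtracts $gJ/N$. The mean-field theory is that of the homogeneous network with coupling $J(1-g)$ [7]. This equivalence fails for lifetimes.

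**Theorem 2 (inhibition).** *Let $\phi(V)=\lfloor V-1\rfloor_+^\alpha$ with $\alpha>0$, and let $0\le\mathcal E<1$ and $0<g<1$. Let $\tau_Q$ be the first time at which all voltages are at most $1$, after which no neuron fires. There are constants $K$ and $J_0$, depending only on $\alpha$ and $g$, such that for $J\ge J_0$, large $N$ and any nonnegative initial voltages,*

$$
N^{-1}\ln\mathbb E\,\tau_Q\le K\ln J .
$$

By (5), the homogeneous network with the same mean-field theory has barrier asymptotic to $[J(1-g)]^\alpha/[\alpha(\alpha+1)]$. An excitatory network can shed its voltage only by waiting for the leak while its intensity is high. With inhibition, an unusual ordering of spikes removes the voltage almost at once.

### D. The fluctuation that ends the high state

We return to the homogeneous network and filter the population spike train as follows:

$$
\dot c=-c\ \text{ between spikes},\qquad c\mapsto c+\frac{1-c}N\ \text{ at each spike}. \tag{10}
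$$

This variable is close to one during rapid firing.

**Theorem 3 (route of escape).** *Assume (A) and $B_\downarrow\ge C_0\ln\kappa$. Start in $H$ with $c(0)=1-1/\kappa$. There are levels $0<c_1<c_2<1$, independent of $N$, such that the following holds with probability tending to one. The variable $c$ exceeds $c_2$ before $\tau_L$. Let $\sigma$ be the last time before $\tau_L$ at which it falls to $c_2$, and let $\sigma'$ be the next time it reaches $c_1$. Then $\sigma'\le\tau_L$, and*

$$
\int_\sigma^{\sigma'}\Lambda\,dt\ge B_\downarrow-C\mathcal L,\qquad \frac1N\sum_i\big[n_i(\sigma')-n_i(\sigma)\big]\le C\mathcal L,
$$

$$
\int_\sigma^{\sigma'}\frac1N\sum_k\big|\phi(V_{(k)})-\phi(\ell_k(c))\big|\,dt\le C\mathcal L .
$$

During this descent, the intensity calls for at least about $B_\downarrow$ spikes per neuron, yet only logarithmically many occur. Meanwhile the ordered intensities follow those of the decaying ladder.

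The spread of voltages matters at leading order. In the regime of (5), silencing a population concentrated at the mean-field voltage $\bar V\sim J$ would cost about $J^\alpha/\alpha$ per neuron. This overestimates the barrier by a factor $\alpha+1$.

## III. Discussion

The two barriers in (4) depend on different parts of the single-neuron nonlinearity. Escape from the low state requires unlikely spikes, so it depends on the logarithm of the intensity below $v_*$. Escape from the high state requires the absence of likely spikes, so it depends on the intensity itself above $v_*$. The reset enters through the weight $(J-v)/J$, the fraction of the ladder that lies above $v$.

Theorem 2 shows that the mean-field equations do not determine even the order of magnitude of a barrier. A noise model added to those equations must use information beyond the net coupling to predict lifetimes.

The results have several limits. We bound $N^{-1}\ln T$ within a logarithmic window, but we do not prove that it converges or compute a prefactor. The absolute constants are not optimized, so we make no claim about the small barriers near the cusp, where the spontaneous switches in [7] were simulated. For power laws, we obtain both switching rates only when the exponent is large. Random connectivity and negative drive are not covered, since each breaks the ordering of voltages used in the proofs.

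## Appendix A: The voltage ladder

Rescaling all voltages leaves $B_\downarrow$, $B_\uparrow$ and $\kappa$ unchanged. In Appendices A–D we therefore set $J=1$, so that $w=1/\kappa$ and $\ell_k=k/N$. We write $M=\max_iV_i$.

The process does not explode. The sum of the voltages grows at rate at most $N$ between spikes. A spike from a voltage above $2$ lowers the sum by at least $1$. Any other spike raises it by at most $1$, and such spikes occur at total rate at most $N\phi(2)$.

A *volley* is a sequence of $N$ consecutive spikes by $N$ distinct neurons.

**Lemma 1.** *(a) If $V(0)\in H(c(0))$ and $c$ follows (10), then $V(t)\in H(c(t))$ for all $t$, whichever neurons fire.*

*(b) At the end of a window of length $\delta$ containing at least $N$ spikes, $V\in H(e^{-\delta})$. If the last $N$ of these spikes form a volley, then also $V_{(k)}\le\ell_k+\delta$ for all $k$.*

*Proof.* (a) Membership in $H(c)$ means that the neurons can be assigned to distinct rungs, with each neuron at or above its rung.

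Between spikes, a rung with $\ell_k>\mathcal E$ equals $\mathcal E+c(\ell_k-\mathcal E)$ and obeys the same equation as the voltages. A rung with $\ell_k\le\mathcal E$ is constant, and the leak cannot carry a voltage below it.

When the neuron on rung $j$ fires, assign it to rung $0$ and move each neuron on a rung $k<j$ to rung $k+1$. Let $c^+$ be the new value of $c$. Since the rungs increase with $k$, it suffices to show that $\ell_{k+1}(c^+)\le\ell_k(c)+1/N$ for $0\le k\le N-1$. As $1-c^+=(1-c)(1-1/N)$, this follows from

$$
(1-1/N)\lfloor\ell_{k+1}-\mathcal E\rfloor_+\ge\lfloor\ell_k-\mathcal E\rfloor_+ ,
$$

which holds because $\ell_{k+1}-\mathcal E\le1$.

(b) Suppose the $(k+1)$th most recent spike occurred a time $s\le\delta$ ago. At most $k$ neurons have fired since. Every other neuron has received $k$ inputs since then, so its voltage is at least

$$
\mathcal E(1-e^{-s})+\ell_ke^{-s}\ge\ell_k(e^{-\delta}).
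$$

In a volley, the neuron that emitted this spike has voltage at most $\ell_k+\mathcal E\delta$. ∎

We will also use two consequences of the assumptions. Integrating (4) over $[1-w,1]$ gives $B_\downarrow\ge w^2\phi(1)/(2e)$, so

$$
\ln\phi(1)\le C\mathcal L. \tag{A1}
$$

Under (A+), iterating the growth bound in (2) gives

$$
\ln\frac1{\phi(v)}\le\kappa\quad\text{for }v\ge\mathcal E-w,\qquad\text{and hence } B_\uparrow\le\kappa. \tag{A2}
$$

## Appendix B: Lower bounds on the lifetimes

If a nonnegative process $Z$ has drift at most a constant $r\ge0$, then localization and optional stopping give

$$
\mathbb P\Big(\sup_{s\le t}Z_s\ge z\Big)\le\frac{Z_0+rt}{z}. \tag{B1}
$$

### 1. High state

**Lemma 2.** *Assume (A) and $B_\downarrow\ge C_0\ln\kappa$. Uniformly over initial states in $H$, with probability tending to one, $\Lambda\ge7$ up to time $e^{N(B_\downarrow-C\mathcal L)}$.*

Since $\Lambda\le1$ on $L$, this bounds $\tau_L$ from below.

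*Proof.* **Step 1: the intensity of the ladder.** Let $\hat\phi=\phi\,\mathbf 1_{(v_*,\infty)}$, and set

$$
\lambda_N(c)=\frac1N\sum_{k=0}^{N-1}\hat\phi(\ell_k(c)),\qquad
\lambda(c)=\int_{\mathcal E}^1\hat\phi\big(\mathcal E+c(y-\mathcal E)\big)\,dy .
$$

Start (10) from $c(0)=1-w$. Lemma 1 gives $\Lambda\ge\lambda_N(c)$ at all times, and monotonicity gives $|\lambda_N-\lambda|\le\phi(1)/N$.

The function $\lambda$ is continuous, nondecreasing, at most $\phi(1)$, and zero for $c\le w$. Moreover,

$$
c\lambda(c)=\int_{\mathcal E}^{\mathcal E+c(1-\mathcal E)}\hat\phi(v)\,dv
$$

is log-concave in $c$, because a primitive of a log-concave function is log-concave [18].

Define $\Psi(v)=\int_{v_*}^{\max(v,v_*)}\phi(s)(s-\mathcal E)^{-1}ds$. A change of variables gives

$$
B(c):=\int_0^c\frac{\lambda(s)}s\,ds=\int_{\mathcal E}^1\Psi\big(\mathcal E+c(y-\mathcal E)\big)\,dy,\qquad B(1)=\int_0^1\Psi(y)\,dy=B_\downarrow .
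$$

By (2), $\Psi(y-w)\ge e^{-1}[\Psi(y)-\Psi(v_*+w)]$ and $\Psi(v_*+w)\le e$. Hence

$$
B(1-w)\ge B_\downarrow/e-1. \tag{B2}
$$

**Step 2: a potential for $c$.** Let

$$
I=\{c\le\tfrac12:\lambda(c)\ge8\}\cup\{c\ge\tfrac12:c(1-c)\lambda(c)\ge2\}.
$$

The first set is empty or an interval ending at $1/2$. The second is an interval by log-concavity. The two conditions agree at $1/2$, so $I$ is empty or a compact interval $[c_1,c_2]\subset(w,1)$ with $c_2\ge1/2$. On $I$,

$$
\lambda\ge8,\qquad R(c):=\frac{(1-c)\lambda(c)}c\ge2,\qquad 1-c\ge\frac2{\phi(1)} .
$$

Set

$$
p(c)=\frac{\lambda(c)}c-\frac1{1-c}=\frac{R(c)-1}{1-c},\qquad F(c)=\int_{I\cap[0,c]}p(s)\,ds .
$$

To compare $F$ with $B$, we bound the integral of $1/(1-c)$ over $I$ and the integrals of $\lambda/c$ outside $I$ on either side of $1/2$. With (A1), this gives

$$
B(c)-F(c)\le\ln\phi(1)+8\ln\kappa+\int_{1/2}^1\min\Big\{2\phi(1),\frac8{1-s}\Big\}ds\le C\mathcal L .
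$$

If $C_0$ is large, this and (B2) yield

$$
F(1)\ge B_\downarrow-C\mathcal L,\qquad F(1-w)>0. \tag{B3}
$$

In particular, $I$ has positive length and $c(0)>c_1$.

**Step 3: the drift estimate.** Define $F_N$ as $F$, but with $I$ replaced by $[c_1,c_2+1/N]$. For large $N$, $p$ is positive on this interval.

Let $A(t)$ start at zero and increase at rate

$$
a=\Lambda-\lambda_N(c)+\frac c{1-c}
$$

while $c\in I$. Keep $A$ constant while $c<c_1$, and set it to zero whenever $c>c_2$. Put

$$
Z=\exp\big[-NF_N(c)+NA/5\big].
$$

For $c\in I$, a spike increases $NF_N$ by $R-1+o(1)$, uniformly in $c$. Resetting $A$ can only decrease $Z$. The drift of $Z$, divided by $NZ$, is therefore at most

$$
cp+\frac a5-\Lambda\big(1-e^{1-R}+o(1)\big).
$$

Using $cp=\lambda-c/(1-c)$ and $\lambda=Rc/(1-c)$, we rewrite this as

$$
-(\Lambda-\lambda_N)\Big(\frac45-e^{1-R}+o(1)\Big)-\frac c{1-c}\Big(\frac45-Re^{1-R}\Big)+o(1).
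$$

This is negative for large $N$, because $Re^{1-R}\le2/e<4/5$ when $R\ge2$.

For $c<c_1$ the drift is nonpositive. For $c>c_2$ it is at most $\phi(1)Ne^{-NF(1)}$, since $cp\le\phi(1)$. Thus (B1) gives

$$
\mathbb P\Big(\sup_{s\le t}Z_s\ge z\Big)\le\frac{e^{-NF(1-w)}+\phi(1)Nt\,e^{-NF(1)}}{z}. \tag{B4}
$$

If $c$ reaches $c_1$, then $Z\ge1$. Until that happens, $\Lambda\ge\lambda_N(c_1)\ge7$. Taking $z=1$ and using (B3) proves the lemma. ∎

### 2. Low state

**Lemma 3.** *Assume (A+) and $B_\uparrow\ge C_0\ln\kappa$. Uniformly over initial states in $L$, with probability tending to one, $\phi(M)\le1/\kappa$ up to time $e^{N(B_\uparrow-C\ln\kappa)}$.*

Since $M>v_*$ on $H$ for large $N$, this bounds $\tau_H$ from below.

*Proof.* Let $v_0=\mathcal E+w$, and define

$$
f(v)=\lfloor\ln(w/\phi(v))\rfloor_+,\qquad G(v)=\int_{v_0}^{\max(v,v_0)}f(s)\,ds .
$$

The function $f$ is nonincreasing. Between spikes $\dot M=\mathcal E-M$. Each spike raises $M$ by at most $1/N$, and spikes occur at total rate at most $N\phi(M)$.

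For $M>v_0$, the drift of $Z=e^{NG(M)}$ is therefore at most

$$
NZ\big[-wf(M)+\phi(M)(e^{f(M)}-1)\big]=NZw\big[-f(M)+1-e^{-f(M)}\big]\le0 .
$$

For $M\le v_0$ it is at most $N\phi(v_0)(e^{f(v_0)}-1)\le N$.

If $\phi(M)\ge w$, then $G(M)=G(v_*)$. By (A2), $G(v_*)\ge B_\uparrow-1-\ln\kappa$. By (B1), the probability that this happens by time $t$ is at most $(1+Nt)e^{-N(B_\uparrow-1-\ln\kappa)}$. ∎

## Appendix C: Upper bounds on the lifetimes

Two neurons keep their voltage order until one of them fires, and a neuron that fires moves to the bottom. Counting from any starting time, the neurons that have not fired therefore lie above those that have. Also, given the time of the next spike, it comes from the $j$ highest neurons with probability at least $j/N$.

Let $n(t)$ be the total number of spikes since the starting time.

**Lemma 4.** *Let $\delta>0$ and $0<\rho_k\le1/\delta$ for $0\le k<N$. From any state, with probability at least $e^{-N}\prod_k(\delta\rho_k/2)$, there is a time $t\le\delta$ by which no neuron has fired twice and at which either $n(t)=N$ or $\Lambda(t)\le\rho_{n(t)}$.*

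*Proof.* After $k$ spikes by distinct neurons, follow the spike-free flow for a time $\delta/N$. If $\Lambda$ stays above $\rho_k$ along it, a spike occurs in this time with probability at least $1-e^{-\delta\rho_k}\ge\delta\rho_k/2$. Otherwise, either a spike occurs or the second alternative is reached.

A spike comes from a new neuron with conditional probability at least $1-k/N$. Multiply these bounds over $k$ and use $N!/N^N\ge e^{-N}$. ∎

Set $h=w/\phi(1)$ and

$$
H_0=\{x\in H:x_{(k)}\le\ell_k+h\text{ for all }k\}.
$$

**Lemma 5.** *Assume (A), and let $N$ be large. Each of the following passages is completed within time $C\ln\kappa$ with at least the stated probability:*

*(a) from any state to $L\cup H$, with probability $\kappa^{-CN}$;*

*(b) from $H$ to $H_0$, with probability $\kappa^{-CN}$;*

*(c) from $H_0$ to $L$, with probability $\kappa^{-CN}e^{-NB_\downarrow}$;*

*(d) under (A+), from $L$ to $H$, with probability $\kappa^{-CN}e^{-NB_\uparrow}$.*

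*Proof.* (a) First require the neurons with initial voltage at least $2$ to fire once each, with no other spikes and with waiting times at most $1/(2N)$. When $j$ of them remain, they are the $j$ highest neurons. Their voltages are at least $2e^{-1/2}>1$, so each has intensity at least one. The next step thus succeeds with probability at least $(j/N)(j/4N)$. The whole sequence has probability at least $e^{-CN}$ and leaves $M\le3$.

Now apply Lemma 4 with $\delta=w$ and $\rho_k=1$. If the volley is completed, the network is in $H$ by Lemma 1(b). In the other alternative, it reaches a state with $\Lambda\le1$ and $M\le4$. A silence of length $\ln(4\kappa)$ then takes it to $L$. During that silence $\Lambda\le1+\phi(\mathcal E)\le2$, so the silence has probability at least $\kappa^{-CN}$.

(b) For $t\le h\le w$, Lemma 1(a) gives $V_{(k)}\ge\ell_k-2w$. More than $wN/2$ neurons therefore have voltage at least $1-3w$. Hence $\Lambda>\rho:=w\phi(1)/(2e^3)$.

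Apply Lemma 4 with $\delta=h$ and $\rho_k=\rho$. Its second alternative is impossible, and $h\rho=w^2/(2e^3)$. The resulting volley ends in $H_0$ by Lemma 1(b).

(c) A silence of length $\ln(2\kappa)$ takes $H_0$ into $L$. During it, a neuron starting at $v$ accumulates intensity at most $\Psi(v)+\ln(2\kappa)$. Since $\Psi(1+h)\le e\phi(1)/w$,

$$
\frac1N\sum_k\Psi(\ell_k+h)\le\int_h^{1+h}\Psi(y)\,dy\le B_\downarrow+h\Psi(1+h)\le B_\downarrow+e .
$$

This gives the stated probability.

(d) A silence of length $\ln\kappa$ has probability at least $\kappa^{-N}$ and leaves all voltages in $[\mathcal E-w,\mathcal E+w]$. During the next $w$ time units, after $k$ spikes, each neuron that has not fired has voltage at least $y_k=\mathcal E-w+(1-w)\ell_k$.

Apply Lemma 4 with

$$
\delta=w,\qquad\rho_k=\tfrac12(1-k/N)\min\{1,\phi(y_k)\}.
$$

The second alternative is again impossible, so the volley is completed and ends in $H$. By (A2),

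$$
\lim_{N\to\infty}\frac1N\sum_k\Big\lfloor\ln\frac1{\phi(y_k)}\Big\rfloor_+\le\frac{B_\uparrow+1}{1-w}\le B_\uparrow+3 .
$$

The remaining factors in Lemma 4 contribute at least $\kappa^{-CN}$. ∎

Concatenating these passages and repeating them until one succeeds proves Theorem 1(a). It also gives

$$
T_\downarrow\le e^{N(B_\downarrow+C\ln\kappa)},\qquad T_\uparrow\le e^{N(B_\uparrow+C\ln\kappa)}, \tag{C1}
$$

the second bound under (A+). Neither bound requires the barrier to be large. Together with Lemmas 2 and 3, they prove the inequalities in Theorem 1(b) and (c).

## Appendix D: Exponential laws, dominance and the route of escape

### 1. Loss of memory

After a volley, the unlabeled configuration is a function of the spike times alone. We need a quantitative form of this fact.

**Lemma 6.** *Assume (A), and let $N$ be large. There is a probability law $\nu_H$ on $H$ such that*

$$
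\mathbb P_x\big(V(h)\in\cdot\,,\ \tau_L>h\big)\ge\kappa^{-CN}\nu_H(\cdot)\qquad\text{for all }x\in H_0 .
$$

*If (A+) holds and $B_\uparrow\ge C_0\ln\kappa$, there are also a law $\nu_L$ on $L$ and a time $h_L$, independent of $N$, such that*

$$
\mathbb P_x\big(V(h_L)\in\cdot\,,\ \tau_H>h_L\big)\ge\kappa^{-CN}\nu_L(\cdot)\qquad\text{for all }x\in L .
$$

*Proof.* The density of a labeled spike history is the product of the intensities of the firing neurons, multiplied by $\exp(-N\int\Lambda\,dt)$.

For $x\in H_0$, divide the neurons by rank into consecutive groups with sizes between $wN$ and $2wN$. Consider histories on $[0,h]$ that consist of a single volley with these properties:

- The groups fire from highest to lowest, in any order within each group.
- The $j$th spike lies in the slot $((j-1)h/N,\,jh/N]$.

There are at least $(wN/e)^N$ allowed orders. The neuron of rank $k$ starts within $w$ of $\ell_k$ and receives between $N-1-k-2wN$ and $N-1-k+2wN$ inputs before firing. The leak changes its voltage by at most $2w$. It therefore fires at a voltage within $6w$ of $1$, and no voltage exceeds $1+6w$.

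Summed over the allowed orders, the density of the spike times on the product of slots is at least

$$
(wN/e)^N\,[e^{-6}\phi(1)]^N\exp[-e^6Nh\phi(1)] .
$$

The product of slots has volume $(h/N)^N$, so this lower bound has total mass at least $\kappa^{-CN}$. These histories end in $H$ and avoid $L$, by Lemma 1. Let $\nu_H$ be the law of the final configuration when the spike times are uniform in their slots.

For $x\in L$, require a silence of length $\ln\kappa$, then a volley in any order, then a silence of length one. Place the spikes of the volley in $N$ equal slots of total length $h'=1/\phi(\mathcal E)$, one spike per slot. Note that $h'\ge e^{B_\uparrow}\ge2\kappa$.

Summing a geometric series shows that the spikes contribute at most $2/N+1/h'\le w$ to any voltage. So $M\le\mathcal E+2w$ throughout, and the history avoids $H$. Each neuron fires at a voltage of at least $\mathcal E-w$. The final silence returns the network to $L$.

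The density of the spike times is at least

$$
\kappa^{-N}N!\,[\phi(\mathcal E)/e]^Ne^{-2e^2N}
$$

on a set of volume $(h'/N)^N$. Define $\nu_L$ in the same way as $\nu_H$, with $h_L=\ln\kappa+h'+1$. ∎

### 2. Completion of the proof of Theorem 1

Consider $\tau=\tau_L$, and divide time into attempts. In each attempt, run the process for one time unit, then wait at most $C\ln\kappa$ for it to enter $H_0$. If it does, run it for a further time $h$.

By Lemma 6, we may randomize so that this last run is declared a *regeneration* with probability $\kappa^{-CN}$. On that event the run avoids $L$, and its endpoint has law $\nu_H$ independently of the history before the run.

Each attempt has a duration bounded independently of $N$. By Lemma 5(a) and (b), it contains $\tau$ or ends in a regeneration with conditional probability at least $\kappa^{-CN}$.

A *cycle* lasts until the next regeneration or until $\tau$, whichever comes first. From any initial state, its length $\xi$ therefore satisfies $\mathbb E\xi^2\le D^2$, with $D=\kappa^{CN}$.

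Cycles started from $\nu_H$ are independent and identically distributed. Let $S$ be the event that such a cycle ends at $\tau$, and put

$$
\pi=\mathbb P(S),\qquad m=\mathbb E\xi,\qquad T=\mathbb E_{\nu_H}\tau .
$$

Wald's identity gives $T=m/\pi$. Lemma 2 gives $m\ge1/2$ and, if $C_0$ is large, $ND^3/T\to0$. In particular,

$$
\mathbb E[\xi;S]\le D\sqrt\pi\le(D^3/T)^{1/2}\to0 .
$$

For fixed $s>0$, expanding the exponentials now gives

$$
\mathbb E_{\nu_H}e^{-s\tau/T}
=\frac{\mathbb E[e^{-s\xi/T};S]}{1-\mathbb E[e^{-s\xi/T};S^c]}
=\frac{\pi\,(1+o(1))}{\pi\,(1+s+o(1))}\longrightarrow\frac1{1+s}.
$$

From any $x\in H$, the first cycle is shorter than $ND$ with probability tending to one. By Lemma 2, $\tau>ND$ with probability tending to one as well. The first cycle thus ends in a regeneration, after a time negligible compared with $T$. The exponential limit therefore holds uniformly on $H$.

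Finally, $\mathbb E_x\tau\le D+T$ for every $x$, so $T\le T_\downarrow\le D+T$. Together with Fatou's lemma, this gives convergence of the means and proves (b).

For (c), repeat the argument with $\tau_H$, $L$, $\nu_L$ and $h_L$ in place of $\tau_L$, $H_0$, $\nu_H$ and $h$, using Lemmas 3 and 5(a). ∎

### 3. Proof of Corollary 1

Let $t_*=\exp[N(B_\downarrow+B_\uparrow)/2]$, and suppose that $B_\downarrow-B_\uparrow\ge C_0\mathcal L$. By (C1), the network reaches $H$ before $t_*$ with probability tending to one, uniformly in its initial state. By Lemma 2, it then keeps $\Lambda\ge7$ for a time longer than $t_*$, again with probability tending to one.

Hence $\inf_x\mathbb P_x(\Lambda(t_*)\ge7)\to1$. The Markov property extends this bound to every $t\ge t_*$. The other case follows in the same way from (C1) and Lemma 3. ∎

### 4. Proof of Theorem 3

Use $c_1$, $c_2$, $A$ and $Z$ from the proof of Lemma 2. The drift of $Z$ is nonpositive until $c$ first exceeds $c_2$. The probability of reaching $c_1$ first is therefore at most $e^{-NF(1-w)}\to0$. Since $c<c_1$ at $\tau_L$, the times $\sigma<\sigma'\le\tau_L$ exist with probability tending to one.

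By (C1), $\tau_L\le t:=e^{N(B_\downarrow+C\mathcal L)}$ with probability tending to one. Apply (B4) with this $t$ and with $z=e^{C'N\mathcal L}$, for a larger absolute constant $C'$. Since $Z_{\sigma'}=e^{NA(\sigma')/5}$, we obtain, with probability tending to one,

$$
\int_\sigma^{\sigma'}\Big[\Lambda-\lambda_N(c)+\frac c{1-c}\Big]dt\le C\mathcal L. \tag{D1}
$$

The third bound of the theorem follows, because $\phi(V_{(k)})\ge\phi(\ell_k(c))\ge\hat\phi(\ell_k(c))$.

The quantity $\ln(1-c)$ increases at rate $c/(1-c)$ and drops by at least $1/N$ at each spike. Its net change over $[\sigma,\sigma']$ is positive. So (D1) also bounds the number of spikes per neuron.

Finally, $c$ crosses $[c_1,c_2]$ downward at speed $c$ and jumps only upward. Therefore

$$
\int_\sigma^{\sigma'}\Lambda\,dt\ge\int_{c_1}^{c_2}\frac{\lambda_N(c)}c\,dc\ge F(1)-o(1)\ge B_\downarrow-C\mathcal L .\qquad∎
$$

## Appendix E: Barriers for the two intensity functions

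We now return to the original voltage units.

### 1. Threshold power-law intensity

Here $v_*=2$. For $\mathcal E<1$ and $J>2$, Assumption (A) holds with

$$
w=\min\{1/\alpha,\ 1-\mathcal E,\ (J-2)/10\}.
$$

All voltages in $L$ are then at most $1$, and $\kappa=O(J)$ as $J\to\infty$. Substituting $v=Jy$ in (4) gives

$$
J^{-\alpha}B_\downarrow\to\int_0^1(1-y)\,y^{\alpha-1}dy=\frac1{\alpha(\alpha+1)},
$$

which proves Corollary 2(a).

For $1<\mathcal E<2<J$, Assumption (A+) holds with

$$
w=\min\{(\mathcal E-1)/(\alpha+1),\ 2-\mathcal E,\ (J-2)/10\},
$$

because $w/(v-1)\le1/\alpha$ for $v\ge\mathcal E-w$. In both (b) and (c), $\kappa=O(\alpha)$.

Direct integration gives $B_\uparrow=\alpha u(\mathcal E)/J$. For $B_\downarrow$, substitute $v=J-(J-1)y/\alpha$ and use $(1-y/\alpha)^\alpha\le e^{-y}$. Dominated convergence gives (6) whenever $J$ is bounded and $\alpha(J-2)\to\infty$.

Along (7), $(J-1)^\alpha\sim\alpha^3(2-\mathcal E)u(\mathcal E)e^s$, so $B_\downarrow/B_\uparrow\to e^s$. Both barriers are of order $\alpha$, while $\mathcal L=O(\ln\alpha)$. Theorem 1 and Corollary 1 therefore apply. ∎

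### 2. Exponential intensity

Take $v_*=\theta$ and $w=1$. The formula for $B_\uparrow$ is immediate, and

$$
B_\downarrow=\frac{e^{J-\theta}}{J(J-\mathcal E)}\int_0^{J-\theta}ye^{-y}\,\frac{J-\mathcal E}{J-\mathcal E-y}\,dy .
$$

The fraction in the integrand is at most $1+y$, so the integral tends to one as $J-\theta\to\infty$.

Along (9), $B_\downarrow/B_\uparrow\to e^s$. Both barriers are of order $\theta$, while $\mathcal L=O(\ln\theta)$. This proves Corollary 3. ∎

## Appendix F: Extinction with inhibition

We prove Theorem 2. Here $K_1,K_2,\dots$ depend only on $\alpha$ and $g$.

The argument of Appendix A, applied to the positive parts of the excitatory voltages, shows that there are finitely many excitatory spikes in finite time. The voltages are then bounded above on finite time intervals, so the process does not explode.

We show that from any state it can reach, the network becomes quiescent within a fixed time with probability at least $J^{-K_1N}$. Repeated trials then give the theorem.

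**Step 1: voltages never fall below $-gJ$.** Let $N\ge gJ$. Consider an interval on which $V_i<0$, starting with the inhibitory spike that makes it negative. Neuron $i$ cannot fire during this interval. Let $d(t)$ be the running maximum of $-V_i$. It increases only at inhibitory spikes, by at most $gJ/N$ each time.

Once an inhibitory neuron $j$ has fired in the interval, $V_j-V_i\le d$. Indeed, this holds just after each spike of $j$, the difference decays between spikes, and spikes of other neurons leave it unchanged.

A later spike of $j$ could increase $d$ only if $V_i<-d+gJ/N$ just beforehand. But then $V_j<gJ/N\le1$, so $j$ cannot fire. Each inhibitory neuron therefore increases $d$ at most once, and $d\le gJ$.

**Step 2: removing large voltages.** Require the neurons above $8J$ to fire once each, with no other spikes and with waiting times at most $1/(4N)$. Until they fire, they stay above $8Je^{-1/2}-J>3J$ and are the highest neurons in the network.

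As in Lemma 5(a), this sequence has probability at least $e^{-CN}$. It leaves all voltages in $[-J,9J]$.

**Step 3: the cost of a batch.** A *batch* is a set of neurons of one type, all at voltage at least $4$, whose synaptic weights sum to at most $1$ in absolute value. It is *full* if it has the largest size allowed by this weight bound.

To *fire* a batch means that its members spike once each, and no other neuron spikes, during a time $\eta=J^{-\alpha-2}$. For large $J$, the members stay above $2$ until they spike. As long as all voltages are at most $12J$, firing a batch of size $b$ has probability at least

$$
\eta^{\,b}\exp\big[-2N\eta(12J)^\alpha\big]. \tag{F1}
$$

We will fire at most $K_2J$ batches. The total change in any voltage due to the leak is then $O(J^{-\alpha})$, and the rounding of batch sizes contributes $o(1)$ as $N\to\infty$. For large $J$ and $N$, these errors total less than $1/2$. The margins below absorb them.

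**Step 4: the sequence of batches.** Put $K_3=6/g+13$.

(i) Fire full excitatory batches while one is available, stopping after $\lceil J\rceil+7$ of them. If all of these are fired, every inhibitory voltage is now at least $6$, and we go to (ii).

If the supply runs out first, fire the remaining excitatory neurons at voltage at least $4$ as one batch. All excitatory voltages are then at most $K_3$, and we go to (iii).

(ii) Let $P$ be the set of excitatory neurons now at voltage at least $6$. Let $X$ be the signed sum of the weights of all spikes from this moment on. Divide the inhibitory neurons into $\lceil gJ\rceil+1$ nearly equal sets.

In one *round*, fire each inhibitory set in turn. After each set, fire a batch of unused members of $P$ that restores $X$ to its value at the start of the round. End the round with six full batches of unused members of $P$. Repeat the rounds, stopping as soon as $P$ is exhausted.

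All of these sets are batches when they are needed:

- Since $X\ge-1$, the unused members of $P$ stay above $4$.
- In the first round, each inhibitory set is above $4$ when its turn comes.
- In later rounds, each inhibitory neuron has received net input at least $6$ since its reset.

A complete round uses weight at least $gJ$ from $P$, whose total weight is at most $J$. There are thus at most $1/g$ complete rounds, and $X\le6/g+6$.

At the end, every excitatory neuron either began this stage below $6$ or was reset during it. All excitatory voltages are therefore at most $K_3$.

(iii) Fire the inhibitory neurons at voltage at least $4$, in full batches whenever possible, until none is left. No excitation arrives in this stage, so each fires at most once. All voltages are now at most $K_3$.

**Step 5: the total probability.** For large $J$, the voltages stay below $12J$ throughout Step 4. That step uses at most $K_2J$ batches and at most $K_4N$ spikes. By (F1) and the Markov property, it has probability at least $J^{-K_5N}$.

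A final silence of length $\ln[K_3/(1-\mathcal E)]$ brings all voltages to at most $1$. During it, $\lfloor V_i-1\rfloor_+\le K_3e^{-t}$, so the silence has probability at least $\exp(-2NK_3^\alpha/\alpha)$.

Multiplying the probabilities of Step 2, Step 4 and the final silence gives the required bound $J^{-K_1N}$. ∎
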